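# Mixed Cadzow Iterations with Endpoint Weights Lose Their Gain on Long Series: A Sharp Threshold for a Noisy Sinusoid

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mixed Cadzow iterations perform weighted steps first and unweighted steps afterwards. Their accuracy has been justified by linearization and simulation. We analyze the nonlinear algorithm for one sinusoid of unit power in Gaussian white noise of variance $\sigma^2$, with series length $N$, window $N/2$ and column weights $\operatorname{diag}(1,\alpha,\dots,\alpha,1)$. The risk is the worst case over a frequency interval of length of order $1/N$. At a small fixed noise level, every tuning that retains a linearized gain as $N\to\infty$ is inconsistent. If $\sigma\to0$ and the second phase is run to convergence, the best tuning reaches the Cramér–Rao bound if and only if $N\sigma^2\to0$. It gains nothing over the unweighted method if and only if $N\sigma^2\to\infty$. Reversing the two phases, or spreading the weights, restores a gain at every fixed noise level.

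## 1. Introduction

**Problem.** Let $N=2L$ and observe $x=s+\sigma\xi\in\mathbb R^N$, where $\xi$ is standard Gaussian and

$$s_n=\sqrt2\cos(\omega n+\psi),\quad 0\le n<N,\qquad \omega=(2\pi m_L+\varphi)/L. \tag{1}$$

The phase $\psi$ is fixed, and the integers $m_L$ satisfy $2\pi m_L/L\to\omega_0\in(0,\pi)$. The parameter $\varphi\in(0,\pi)$ locates the frequency on the scale $1/N$. The trajectory matrix $\mathcal Tx=(x_{l+j})$, $0\le l<L$, $0\le j\le L$, has rank 2 when $x=s$. We measure an estimator $F$ by its risk

$$\rho=\sigma^{-2}\,\mathbb E\sum_n\bigl(F(x)_n-s_n\bigr)^2 .$$

In the model of rank-2 series, the Cramér–Rao bound for $\rho$ is 4.

**Known solution.** A Cadzow step [2] projects $\mathcal Tx$ onto the matrices of rank at most 2 and then onto the Hankel matrices. In the weighted version, both projections use the squared norm $\operatorname{tr}(YRY^T)$. The *endpoint weights*

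$$R(\alpha)=\operatorname{diag}(1,\alpha,\dots,\alpha,1),\qquad 0<\alpha\le1,$$

approximate the likelihood norm as $\alpha\to0$; see [3] and [1, Section 4.4.1]. We parametrize them by

$$q=\frac{\alpha(L+1)}{2+\alpha(L-1)}\in(0,1],\qquad p=1-q,$$

and write $\Phi_q$ for the step acting on series. Thus $\Phi_1$ is the unweighted step. With these weights and an unweighted second phase, the mixed iterations of Zvonarev and Golyandina [1] are

$$F=\Phi_1^{T_2}\circ\Phi_q^{T_1},\qquad T_1,T_2\in\{0,1,\dots,\infty\}. \tag{2}$$

An infinite power means a limit point of the iterates. Limit points and ties may be chosen in any measurable way.

Theorem 6 of [1] shows that the linearization of (2) inherits the accuracy of the first phase as $T_1\to\infty$. For (2) itself, [1] gives simulations only. Local convergence of alternating projections on manifolds is proved in [4], and the limit map is studied to second order in [5]. Those results concern fixed manifolds, whereas we need uniformity in $N$ and $\alpha$. Perturbation expansions for long series and one unweighted step are developed in [6].

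**Proposed approach.** We expand (2) to second order, uniformly in all its parameters, and compute the mean of the quadratic term. Two noisy columns carry the fraction $p$ of the weight, so this mean need not decrease with $N$. The mechanism resembles the Neyman–Scott effect [7]. Obtaining a drift from the second derivative of a limit map is an idea familiar from stochastic gradient descent [8].

**Main results.** All statements concern the model (1). Let $I\subset(0,\pi)$ be any compact interval of positive length.

- If $p$ and $qT_1$ are bounded away from zero, then $\sup_{\varphi\in I}\rho\ge cN\sigma^2$ for small $\sigma$, large $N$ and every $T_2$ (Theorem 2). If either tends to zero, the linearized gain disappears (Proposition 6).
- Let $T_2=\infty$ and $\sigma\to0$. The best worst-case risk over $\alpha$ and $T_1$ tends to 4 if and only if $N\sigma^2\to0$. It tends to the unweighted value $88/15\approx5.87$ if and only if $N\sigma^2\to\infty$ (Theorem 3).
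- At every fixed noise level, one unweighted step *followed* by weighted steps, with $q\to0$, has limiting risk $1898/135-8\pi^2/9\approx5.29$ (Theorem 4). Weights spread over many columns approach 4 (Theorem 1).

**Paper's structure.** Section 2 proves a uniform spectral gap, and Section 3 uses it to control the nonlinear iterations. Section 4 computes the bias. Section 5 contains the theorems, and Sections 6 and 7 discuss their scope.

## 2. Linearized Cadzow Iterations for Long Series

Throughout, $N$ is large and $\varphi$ lies in a compact subset of $(0,\pi)$. Positive constants $c,C,\delta$ may depend on this subset and on $\omega_0$, but not on $N,q,T_1,T_2,\sigma$. Products and quotients of series are entrywise.

### 2.1. Norms and Projectors

We have $R(\alpha)/\operatorname{tr}R(\alpha)=\operatorname{diag}(\nu)$, where $\nu$ mixes the uniform distributions on $\{0,L\}$ and $\{0,\dots,L\}$ with weights $p$ and $q$. For $q\in[0,1]$, put

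$$\|Y\|_q^2=\frac1L\sum_{l,j}\nu_j|Y_{lj}|^2=p\|Y\|_0^2+q\|Y\|_1^2 .$$

For a series $y$, put $\|y\|_q=\|\mathcal Ty\|_q$. Then

$$\|y\|_q^2=\frac1N\sum_nw_n|y_n|^2,\qquad w=p+qh,\qquad h_n=\frac{2\min(n+1,N-n)}{L+1},$$

and consequently

$$\|y\|_1\le\sqrt2\,\|y\|_q\le2\|y\|_0,\qquad \|y\|_0\le\sqrt N\,\|y\|_1 . \tag{3}$$

Let $H_0Y$ concatenate the two end columns of $Y$, and let $H_1Y$ average its antidiagonals. The Hankel projection, read as a series, is

$$H_qY=(pH_0Y+qhH_1Y)/w .$$

Put $t_n=n/L$ and $\varrho(t)=\min(t,2-t)$, so that $h_n=2\varrho(t_n)+o(1)$. For continuous $g:[0,2]\to\mathbb C$, define

$$[g]_n=\sqrt2\operatorname{Re}\bigl(g(t_n)e^{i(\omega n+\psi)}\bigr),\qquad s=[1],\quad s'=[i].$$

The partial sums of $e^{2i\omega n}$ are bounded. Hence

$$\langle[g_1],[g_2]\rangle_0\to\tfrac12\operatorname{Re}\int_0^2g_1\bar g_2\,dt. \tag{4}$$

The damped sinusoids

$$s(u)_n=\sqrt2\,e^{u_1+u_3t_n}\cos(\omega n+\psi+u_2+u_4t_n)$$

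are fixed by every $\Phi_q$. Their tangent space at $u=0$ is $\mathcal Z=\operatorname{span}\{s,s',ts,ts'\}$. By (4), all the norms $\|\cdot\|_q$ are uniformly equivalent on $\mathcal Z$ to the norm of the four coefficients. Let $\Pi_q$ be the $q$-orthogonal projector onto $\mathcal Z$.

Put $e_j=(\cos\omega j,\sin\omega j)^T$, $E=(e_0,e_L)$ and $\kappa=\cos\varphi$. Then $S=\mathcal Ts=\Omega(e_0,\dots,e_L)$, where $\Omega$ has rows $(s_l,s'_l)$ and $\Omega^T\Omega/L\to\mathrm I$. Moreover,

$$G:=\sum_j\nu_je_je_j^T=\tfrac p2EE^T+\tfrac q2\mathrm I+o(1). \tag{5}$$

The leading term has eigenvectors $e_0\pm e_L$ and eigenvalues $(1\pm p\kappa)/2\ge c$.

Let $U$ be the orthogonal projector onto the columns of $\Omega$, and put $V_{jk}=\nu_je_j^TG^{-1}e_k$. The tangent space to the rank-2 matrices at $S$ is $\mathcal N=\{Y:(\mathrm I-U)Y(\mathrm I-V)=0\}$. It does not depend on $q$. The linearized step of [1] is

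$$P_qy=H_q\bigl(YV+UY(\mathrm I-V)\bigr),\qquad Y=\mathcal Ty . \tag{6}$$

The operator $P_q$ is $q$-self-adjoint, satisfies $0\le P_q\le \mathrm I$, and fixes $\mathcal Z$. Also, $\langle y,(\mathrm I-P_q)y\rangle_q=\operatorname{dist}_q^2(\mathcal Ty,\mathcal N)$.

### 2.2. A Uniform Spectral Gap

**Proposition 1.** *For $0<q\le1$, we have $\operatorname{dist}_q^2(\mathcal Ty,\mathcal N)\ge cq\,\|y-\Pi_qy\|_q^2$.*

**Proof.** First let $q=1$. Take independent uniform variables $\zeta_1,\zeta_2$ on $[0,1]$, whose sum has density $\varrho$. Writing $g$ for $g(\zeta_1+\zeta_2)$, define on the complex space $L^2(\varrho)$ the positive operator

$$(\mathcal Pg)(t)=\mathbb E\bigl[\mathbb E(g|\zeta_1)+\mathbb E(g|\zeta_2)-\mathbb Eg\bigm|\zeta_1+\zeta_2=t\bigr].$$

Operators of this kind appear in the study of maximal correlation [9]. For continuous $g$, Riemann sums in (6) give

$$\|P_1[g]-[\mathcal Pg]\|_1\to0 . \tag{7}$$

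The map $g\mapsto\mathbb E(g|\zeta_1)$ has squared Hilbert–Schmidt norm $\mathbb E[1/\varrho(\zeta_1+\zeta_2)]=2$. Hence $\mathcal P$ has trace $2+2-1=3$ over $\mathbb C$, and trace 6 over $\mathbb R$.

If $\mathcal Pg=g$, then $g(\zeta_1+\zeta_2)$ is a function of $\zeta_1$ plus a function of $\zeta_2$. Thus $g''=0$ as a distribution. The eigenvalues over $\mathbb R$ therefore satisfy $\mu_1=\dots=\mu_4=1>\mu_5\ge\cdots$.

Let $\lambda_k$ be the decreasingly ordered eigenvalues of $P_1$. By (4), (7) and the min–max principle, $\liminf\lambda_k\ge\mu_k$ for each $k$. On the other hand,

$$\langle y,P_1y\rangle_1=\|UY\|_1^2+\|YV\|_1^2-\|UYV\|_1^2 .$$

The diagonal entries of $U$ and $V$ are $(2+o(1))/L$. Evaluating on coordinate vectors shows that each of the first two forms has trace $4+o(1)$ relative to $\|\cdot\|_1^2$. The third has trace at least 2, because it equals $\|y\|_1^2$ on $\operatorname{span}\{s,s'\}$. So $\operatorname{tr}P_1\le6+o(1)$, and

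$$\limsup\lambda_5\le6-\sum_{k\ne5}\mu_k=\mu_5<1 .$$

Now let $q$ be arbitrary. Choose $Y_0\in\mathcal N$ nearest to $\mathcal Ty$, and put $d=\|\mathcal Ty-Y_0\|_q/\sqrt q$. Then $\|\mathcal Ty-Y_0\|_1\le d$. By the case $q=1$, subtracting some $z\in\mathcal Z$ from $y$ and $\mathcal Tz$ from $Y_0$ makes $\|y\|_1+\|Y_0\|_1\le Cd$.

The rows of $(\mathrm I-U)Y_0$ are sinusoids of frequency $\omega$, so $\|(\mathrm I-U)Y_0\|_0\le C\|Y_0\|_1$. It follows that $\sqrt p\,\|(\mathrm I-U)\mathcal Ty\|_0\le Cd$.

Each end column of $U\mathcal Ty$ is also such a sinusoid. Its norm is therefore controlled by the half of its entries on which $h\ge1$. This gives

$$\|y\|_0\le C\bigl(\|y\|_1+\|(\mathrm I-U)\mathcal Ty\|_0\bigr).$$

Together, these bounds yield $\|y\|_q\le Cd$. □

## 3. Nonlinear Iterations near the Signal

We extend the iterations to complex series, so that Cauchy's estimates control their derivatives.

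**Proposition 2.** *The map $\Phi_q$ extends holomorphically to $\|x-s\|_q<\delta$, where $\|\Phi_q(x)-x\|_q\le Cq$. In particular, $\|\mathrm I-P_q\|_q\le Cq$. For some $q_0>0$, all $q\le q_0$ and $\|x-s\|_0<\delta$, we have*

$$\Phi_q(x)=x+q\,\Xi(x)+O(q^2)$$

*in $\|\cdot\|_0$, where $\Xi$ is holomorphic and uniformly bounded, and $\Xi(s)=0$.*

**Proof.** Put $X=\mathcal Tx$ and $M(x)=L^{-1}X\operatorname{diag}(\nu)X^T$. By (5), $M(s)$ has two eigenvalues in $[c,C]$, and the others are zero. Near $s$, we have $\|M(x)-M(s)\|_{\rm op}\le C\|x-s\|_q$. The Riesz projector $U(x)$ for the two leading eigenvalues is thus holomorphic and bounded on a ball of fixed radius. So is $\Phi_q(x)=H_q(U(x)X)$. This proves the first claim for $q$ bounded away from zero.

The same formula is jointly holomorphic for complex $|q|<2q_0$ and $\|x-s\|_0<\delta$. It is bounded in $\|\cdot\|_0$, since $w=1+O(|q|)$. At $q=0$ and real $x$, the range of $M(x)$ is spanned by the two end columns of $X$. Hence $\Phi_0(x)=x$, and this identity extends to complex $x$. Taylor's formula in $q$ completes the proof. □

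**Proposition 3.** *For all $q\in(0,1]$ and $0\le T\le\infty$, the map $\Phi_q^T$ is holomorphic on $\|x-s\|_q<\delta$, and*

$$\|\Phi_q^T(x)-s\|_q\le C\|x-s\|_q,\qquad \|\Phi_q^T(x)-\Phi_q^\infty(x)\|_q\le Ce^{-cqT}.$$

*Moreover, $\Phi_q^\infty(x)=s(u(x))$ with $u$ holomorphic and $|u(x)|\le C\|x-s\|_q$. The derivative of $\Phi_q^\infty$ at $s$ is $P_q^\infty=\Pi_q$.*

**Proof.** All norms here are $\|\cdot\|_q$. By the inverse function theorem in four variables, the series $s(u)$ form a graph $\{s+z+\chi(z)\}$ over a ball of fixed radius in the complexification of $\mathcal Z$. Here $\chi(z)\perp\mathcal Z$ and $\chi(z)=O(\|z\|^2)$. By the identity theorem, the graph consists of fixed points.

Write $x=s+z+\chi(z)+y$ with $y\perp\mathcal Z$ and $\|z\|,\|y\|\le\delta_1$. Proposition 2 and Cauchy's estimates give

$$\Phi_q(x)-x=(P_q-\mathrm I)y+O(q\delta_1\|y\|).$$

The next coordinates are therefore $z+O(q\delta_1\|y\|)$ and $P_qy+O(q\delta_1\|y\|)$.

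For small $\delta_1$, Proposition 1 shows that $\|y\|$ contracts by the factor $1-cq$. A step has length at most $Cq\|y\|$, so the total displacement is at most $C\|x-s\|$. Iterates starting in a smaller ball thus stay in the region considered and converge uniformly to the graph. All the claims follow. □

By (3), the map (2) is holomorphic on $\|x-s\|_0<\delta$, with $\|F(x)-s\|_1\le C\|x-s\|_0$. If $T_2=\infty$, the norm on the left can be replaced by $\|\cdot\|_0$. Write

$$F(s+y)=s+Jy+Q(y)+O(\|y\|_0^3),\qquad J=P_1^{T_2}P_q^{T_1},$$

with $Q$ quadratic. The *bias coefficient* is

$$b=b(q,T_1,T_2)=\mathbb EQ(\xi)=\tfrac12\sum_n\partial_n^2F(s).$$

The coefficient $b_\infty(q)=b(q,\infty,T_2)$ does not depend on $T_2$.

**Corollary 1.**

1. *We have $\|b(q,T,T_2)-b_\infty(q)\|_1\le Ce^{-cqT}$. For $T_2=0$, this also holds in $\|\cdot\|_q$.*
2. *The $\|\cdot\|_0$-distance from $b_\infty(q)$ to $\mathcal Z$ is $O(1/N)$.*
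3. *If $q,q'\le q_0$ and $qT,q'T'\le\tau$, then*
$$\|b(q,T,T_2)-b(q',T',T_2)\|_1\le C_\tau\bigl(q+q'+|qT-q'T'|\bigr).$$

**Proof.** A holomorphic map bounded by $m$ on a $\|\cdot\|_0$-ball of radius $\delta$ has quadratic term at most $m\delta^{-2}\|y\|_0^2$. Since $\mathbb E\|\xi\|_0^2=1$, Proposition 3 gives item 1.

For item 2, apply the chain rule to $s(u(x))$. The term containing second derivatives of $u$ lies in $\mathcal Z$. The other term is $O(\sum_n|\partial_nu|^2)=O(1/N)$.

For item 3, use Proposition 2 and the usual error bound for Euler's method. On a ball of radius $\delta_\tau$, the map $\Phi_q^T$ is within $C_\tau q$ of the time-$qT$ flow of $\Xi$. Compose with the uniformly Lipschitz map $\Phi_1^{T_2}$ and argue as for item 1. □

## 4. The Second-Order Bias

### 4.1. One Step

For $0<q<1$ and $t\in[0,1]$, define the $2\times2$ matrices

$$W(t)=\operatorname{diag}\bigl(p+2qt,\;p+2q(1-t)\bigr),\quad \Lambda=pE^TE\,(pE^TE+q\mathrm I)^{-1},\quad A(t)=pW(t)^{-1}\Lambda .$$

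On $(1,\pm1)^T$, the matrix $\Lambda$ has eigenvalues $\lambda_\pm=p(1\pm\kappa)/(1\pm p\kappa)$. Hence $\|A(t)\|\le\|\Lambda\|<1$. For a series $y$, let $Ay$ be obtained by multiplying each pair $(y_l,y_{l+L})^T$ by $A(l/L)$. Let $B_q$ be the quadratic Taylor term of $\Phi_q$ at $s$.

**Proposition 4.** *Let $y$ be centered Gaussian, with independent pairs $(y_l,y_{l+L})$ of covariance $\Sigma(l/L)$, where $\Sigma$ is continuous. Suppose that $\Gamma=\int_0^1\Sigma\,dt$ has eigenvectors $(1,\pm1)^T$ with eigenvalues $\gamma_\pm$. Put*

$$d_\pm=\frac{pq\,\gamma_\pm}{(1\pm p\kappa)^2},\qquad a=\frac{d_+(1+\kappa)+d_-(1-\kappa)}2,\qquad a'=\frac{(d_+-d_-)\sin\varphi}2 .$$

*Uniformly for $q$ in compact subsets of $(0,1)$, we have $\mathbb E\|P_qy-Ay\|_q^2\to0$ and*

$$\mathbb EB_q(y)=\frac pw\Bigl(a(1-h)s+a'\operatorname{sgn}(1-t)\,s'\Bigr)+o(1) \tag{8}$$

*in $\|\cdot\|_q$. In addition, $\mathbb E\|P_1y\|_1^2\to0$ and $\|\mathbb EB_1(y)\|_1\to0$.*

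**Proof.** Each column of $Y=\mathcal Ty$ has independent entries, so $\mathbb E\|UY\|_q^2=O(1/N)$. In $YV$, the uniform part of $\nu$ contributes entries of variance $O(1/N)$. The rest of $YV$ has $k$-th column

$$\frac p2\sum_{j\in\{0,L\}}Y_{\cdot j}\,e_j^TG^{-1}e_k .$$

The rows of this matrix are independent, so its image under $H_1$ has mean squared $\|\cdot\|_1$-norm $O(1/N)$. By (5), its image under $H_0$ is $y$ with each pair multiplied by $\Lambda+o(1)$. This proves the claims about $P_q$ and $P_1$.

Put $\tilde Y=L^{-1/2}Y\operatorname{diag}(\nu)^{1/2}$, and define $\tilde S$ in the same way. Let $\tilde S^+$ be the Moore–Penrose inverse, $U_\perp=\mathrm I-U$ and $V_\perp=\mathrm I-\tilde S^+\tilde S$. By [10, Theorem 2], the quadratic term of the rank-2 truncation of $\tilde S+\tilde Y$ is

$$\tilde S^{+T}\tilde Y^TU_\perp\tilde YV_\perp+U_\perp\tilde YV_\perp\tilde Y^T\tilde S^{+T}+U_\perp\tilde Y\tilde S^+\tilde YV_\perp .$$

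It differs from $\tilde S^{+T}\tilde Y^T\tilde YV_\perp$ by terms containing the factor $U\tilde Y$. Their expected Frobenius norm is $O(N^{-1/2})$.

Up to $o(1)$ in operator norm, $\mathbb E\tilde Y^T\tilde Y$ equals $\frac p2\Gamma$ on the indices $\{0,L\}$ and vanishes elsewhere. Since $\tilde S^+$ has rank 2, the resulting error is $o(1)$ in Frobenius norm. After undoing the scaling, the mean quadratic term is, up to $o(1)$, the matrix with $k$-th column

$$\frac p2\,\Omega G^{-1}\sum_{j,j'\in\{0,L\}}e_j\Gamma_{jj'}\Bigl(\mathbf 1_{j'=k}-\frac p2e_{j'}^TG^{-1}e_k\Bigr).$$

For $p=0$ this vanishes, which proves the claim about $B_1$.

Let $D$ have eigenvectors $e_0\pm e_L$ and eigenvalues $d_\pm$. By (5), the end columns above are asymptotically $\Omega De_k$. The other columns are asymptotically $-\frac pq\Omega DEE^Te_k$.

If $e^\perp$ denotes $e$ rotated by $\pi/2$, then $De_0=ae_0+a'e_0^\perp$ and $De_L=ae_L-a'e_L^\perp$. Thus $H_0$ gives $as+a'\operatorname{sgn}(1-t)s'+o(1)$.

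The symmetric matrix $DEE^T$ is $a\mathrm I$ plus a traceless part. That part produces a sinusoid in $l-k$, which averages out along antidiagonals. Thus $H_1$ gives $-\frac pqas+o(1)$. The formula for $H_q$ now yields (8). □

### 4.2. Accumulation over the Iterations

Let $\Gamma_k=\int_0^1A^k(A^k)^Tdt$. The substitution $t\mapsto1-t$ swaps the two coordinates, so $\Gamma_k$ has eigenvectors $(1,\pm1)^T$. Let $a_k,a_k'$ be its coefficients in Proposition 4, and let $f_k$ be the corresponding leading term of (8).

By induction, $\mathbb E\|P_q^k\xi-A^k\xi\|_q^2\to0$ for each $k$. The quadratic term of $\Phi_q^T$ is $\sum_{k<T}P_q^{T-1-k}B_q(P_q^ky)$.

The quadratic terms $Q_T$ of $\Phi_1^T$ are uniformly bounded and satisfy $Q_T(y)=P_1^{T-1}B_1(y)+Q_{T-1}(P_1y)$. By the last part of Proposition 4, their contribution to $b$ is $o(1)$. Therefore, for bounded $T_1$ and $q$ in a compact subset of $(0,1)$,

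$$b(q,T_1,T_2)=P_1^{T_2}\sum_{k<T_1}P_q^{T_1-1-k}f_k+o(1). \tag{9}$$

This holds in $\|\cdot\|_1$ uniformly in $T_2$, and in $\|\cdot\|_q$ for $T_2=0$.

**Proposition 5.** *Let $\varepsilon,\tau>0$. For all large $N$, all $q\in(0,1-\varepsilon]$ and all $T_2$, the following hold.*

1. *If $\varphi=\pi/2$ and $\varepsilon\le qT_1\le\tau$, then $\|b\|_1\ge c(\varepsilon,\tau)$.*
2. *If $\varphi\ne\pi/2$ is fixed, then $\|b_\infty(q)\|_1\ge c(\varepsilon,\varphi)$.*

**Proof.** We first assume $q\ge q_*>0$. We obtain lower bounds independent of $q_*$, valid for $N\ge N_0(q_*)$.

*Item 1: the amplitude is biased.* Here $A=p^2W^{-1}$ and $\Gamma_k=\gamma_k\mathrm I$. For $k\le T_1$, Jensen's inequality gives $\gamma_k\ge p^{4k}\ge e^{-4\tau/\varepsilon}$. Also $f_k=p^2q\gamma_kf$, where $f=(1-h)s/w$.

By (4), $\langle f,s\rangle_q\to0$ and $\|f\|_q^2\ge1/6-o(1)$. The identity $h=w-p(1-h)$ gives

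$$\langle y,s\rangle_1=\langle y,s\rangle_q-p\langle y,f\rangle_q .$$

Each of $P_1,P_q$ fixes $s$ and is self-adjoint in its own norm. Hence (9) implies

$$\langle b,s\rangle_1=-p^3q\sum_{k<T_1}\gamma_k\bigl\langle P_q^{T_1-1-k}f,f\bigr\rangle_q+o(1).$$

Every summand is nonnegative. By Proposition 2, $\langle P_q^mf,f\rangle_q\ge(1-Cqm)\|f\|_q^2$. So at least $\min(T_1,1/(2Cq))$ of the inner products are at least $\|f\|_q^2/2$. This proves item 1.

*Item 2: the frequency is biased.* Put $z=(1-t)s'\in\mathcal Z$ and $\Sigma_\infty(t)=\sum_kA^k(A^k)^T$. Work in the basis $(1,\pm1)^T/\sqrt2$, and let $X_\pm=(\Sigma_\infty)_{\pm\pm}/(1\pm p\kappa)^2$.

Apply (9) with $T_2=0$, and then let $T_1\to\infty$ using Corollary 1. This gives

$$\langle b_\infty,z\rangle_q=\frac p2\sum_ka_k'+o(1)=\frac{p^2q\sin\varphi}4\int_0^1(X_+-X_-)\,dt+o(1). \tag{10}$$

In this basis, $W$ has diagonal entries 1 and off-diagonal entries $\theta=q(2t-1)$. The equation $\Sigma_\infty=\mathrm I+A\Sigma_\infty A^T$ becomes

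$$W\Sigma_\infty W=W^2+p^2\Lambda\Sigma_\infty\Lambda .$$

Subtracting its two diagonal entries gives $X_+\Delta_+=X_-\Delta_-$, where

$$\Delta_\pm=(1-\theta^2)(1\pm p\kappa)^2-p^4(1\pm\kappa)^2 .$$

We have $0<\Delta_+\le Cq$ and

$$\Delta_+-\Delta_-=4p\kappa(1-\theta^2-p^3),\qquad 1-\theta^2-p^3\ge1-q^2-p^2=2pq .$$

The least singular value of $A$ is at least $1-Cq$, so $X_-\ge c/q$. Consequently,

$$X_+-X_-=-X_-(\Delta_+-\Delta_-)/\Delta_+$$

has the sign of $-\kappa$ and modulus at least $cp^2|\kappa|/q$ for every $t$. By (10), $\|b_\infty\|_q$ is bounded below. Corollary 1, item 2, transfers this bound to $\|\cdot\|_1$.

*Small $q$.* Let $q<q_*\le q_0$. For item 1, compare $(q,T_1)$ with $(q_*,\lceil qT_1/q_*\rceil)$. By Corollary 1, the bias coefficients differ by at most $3C_{\tau+1}q_*$.

For item 2, compare through $\lceil\tau'/q\rceil$ and $\lceil\tau'/q_*\rceil$ steps. This gives

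$$\|b_\infty(q)-b_\infty(q_*)\|_1\le Ce^{-c\tau'}+3C_{\tau'+1}q_* .$$

Choose $\tau'$ large and then $q_*$ small. At least half of each lower bound remains. □

**Corollary 2.** *Let $I\subset(0,\pi)$ be a compact interval of positive length, and let $\varepsilon>0$. For large $N$ and all parameters with $\min(p,qT_1)\ge\varepsilon$, we have $\sup_{\varphi\in I}\|b\|_1\ge c(\varepsilon,I)$.*

**Proof.** Otherwise, the supremum tends to zero along some sequence of lengths and parameters.

The map $F$ does not depend on $\varphi$. A small complex change of $\varphi$ moves $s$ by a comparable amount in $\|\cdot\|_0$. By Proposition 3, the functions $\varphi\mapsto N^{-1}\sum_nh_nb_n^2$ are therefore holomorphic and uniformly bounded in a fixed neighborhood of each compact subinterval of $(0,\pi)$. Vitali's theorem gives $\|b\|_1\to0$ for every $\varphi\in(0,\pi)$.

If $qT_1$ is bounded along a subsequence, this contradicts Proposition 5 at $\varphi=\pi/2$. If $qT_1\to\infty$, then $\|b-b_\infty\|_1\to0$ by Corollary 1. This contradicts Proposition 5 at $\varphi=\pi/3$. □

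## 5. Risk of Mixed Cadzow Iterations

### 5.1. The Linearized Risk and Its Validity

The linearized estimator has risk $\|J\|_F^2$.

**Proposition 6.** *Let $T_2=\infty$. Then*

$$4\le\|J\|_F^2\le C,\qquad \|J-\Pi_1\|_F\le C\sqrt p\,\min(1,qT_1).$$

*Moreover, $\|\Pi_q\|_F^2=v(q)+o(1)$, where*

$$v(q)=4+\frac{2q^2}3+\frac{6q^2}{5(2-q)^2},\qquad v(1)=\frac{88}{15}.$$

**Proof.** The matrix $J=\Pi_1P_q^{T_1}$ is a uniformly bounded projection of rank 4. This gives the first bound.

For $z\in\mathcal Z$, we have

$$|\langle y,z\rangle_q-\langle y,z\rangle_1|=p\,|\langle y,z\rangle_0-\langle y,z\rangle_1|\le C\sqrt p\,\|y\|_q\|z\|_0 .$$

Applying this to $y-\Pi_qy$ shows that $\|(\Pi_1-\Pi_q)y\|_0\le C\sqrt p\,\|y\|_q$. The second bound now follows from Proposition 2 and the identity $J-\Pi_1=(\Pi_1-\Pi_q)(P_q^{T_1}-\mathrm I)$.

Finally, the four vectors $z=s,\,s',\,(1-t)s,\,(1-t)s'$ are asymptotically orthogonal for each of the weights $1,w,w^2$. Hence

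$$\|\Pi_q\|_F^2=\sum_z\frac{\|z\|_0^2\,\|wz\|_0^2}{\langle z,wz\rangle_0^2}+o(1). \tag{11}$$

By (4), two of the terms equal $1+q^2/3+o(1)$, and two equal $1+\frac35q^2/(2-q)^2+o(1)$. □

**Theorem 1.** *Fix $\alpha_0\in(0,1]$ and $\sigma_1>0$. Let the first phase use any positive diagonal $R$ with condition number at most $1/\alpha_0$, and let $T_2=\infty$. Then $\rho=\|J\|_F^2+o(1)$, uniformly in $R$, $T_1$ and $0<\sigma\le\sigma_1$.*

*In particular, the unweighted method has $\rho\to88/15$. Suitable $\alpha_0$ and $R$ give a limiting risk arbitrarily close to 4.*

**Proof.** Constants may now depend on $\alpha_0$ and $\sigma_1$. The normalized matrix norm given by $R$ is equivalent to $\|\cdot\|_1$. Propositions 1–3 therefore hold for it, with $q$ replaced by 1.

Put $y=\sigma\xi$ and $\eta=\|\mathcal Ty\|_{\rm op}/L$. The matrix $\mathcal Ty$ is a submatrix of $(y_{(l+j)\bmod N})$, whose singular values are the moduli of the discrete Fourier coefficients of $y$. Thus

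$$\mathbb P(\eta>u)\le4Ne^{-cNu^2/\sigma^2}. \tag{12}$$

As in Proposition 2, the rank-2 truncation is holomorphic and bounded on an *operator-norm* ball around $\tilde S$. Its linear term and its Taylor remainder have rank at most 8, so their Frobenius norms are comparable to their operator norms. For $\eta\le c$, the first step $\Phi$, with derivative $P$, therefore satisfies

$$\|Py\|_1\le C\eta,\qquad\|\Phi(s+y)-s-Py\|_1\le C\eta^2 . \tag{13}$$

Applying Proposition 3 to the remaining steps gives $\|F(s+y)-s-Jy\|_0\le C\eta^2$. By (12), this error has root mean square $O(\sigma^2N^{-1}\log N)=o(\sigma/\sqrt N)$.

A Cadzow step never increases its own norm. So (3) gives, for all $x$,

$$\|F(x)\|_0\le C\sqrt N\,\|x\|_0 . \tag{14}$$

By (12) and (14), the event $\eta>c$ contributes $o(1)$ to $\rho$. This proves the expansion.

For the last claim, take $T_1=\infty$. Give weight 1 to the first and last $\lceil\sqrt{\alpha_0}L\rceil$ columns, and weight $\alpha_0$ to the others. As $N\to\infty$, the normalized series weights converge to a symmetric profile. As $\alpha_0\to0$, this profile stays bounded and tends to 1 almost everywhere. Hence (11) tends to 4. □

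### 5.2. The Lower Bound and the Threshold

We return to the endpoint weights.

**Proposition 7.** *For small $\sigma$, uniformly in all the parameters,*

$$\rho\ge\tfrac12N\sigma^2\bigl(\|b\|_1-C\sigma\bigr)_+^2 .$$

*If $T_2=\infty$, then*

$$\rho=\|J\|_F^2+O(\sigma)+N\sigma^2\bigl(\|b\|_0+O(\sigma)\bigr)^2. \tag{15}$$

**Proof.** Let $y=\sigma\xi$. Choose a smooth cutoff $\vartheta(\|y\|_0)$ that equals 1 near zero and is supported inside the ball of Section 3. Put

$$\mathcal R(y)=\vartheta(\|y\|_0)\bigl(F(s+y)-s-Jy\bigr).$$

The cutoff differs from 1 with probability at most $e^{-cN/\sigma^2}$. By (14),

$$\mathbb E\|F(s+y)-s-Jy-\mathcal R(y)\|_0^2=O(\sigma^6/N).$$

Taylor's formula now gives $\mathbb EF-s=\sigma^2b+O(\sigma^3)$. This holds in $\|\cdot\|_1$, and in $\|\cdot\|_0$ when $T_2=\infty$. The first claim follows from (3).

If $T_2=\infty$, the derivative of $F$ has rank at most 4 throughout the ball. So the derivative $D\mathcal R$ has rank at most 9 and operator norm at most $C\|y\|_0$. The Gaussian Poincaré inequality gives

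$$\sum_n\operatorname{Var}\mathcal R_n\le\sigma^2\,\mathbb E\|D\mathcal R\|_F^2\le C\sigma^4 .$$

Hence $\sum_n\operatorname{Var}F_n=\sigma^2(\|J\|_F^2+O(\sigma))$. Adding the squared bias proves (15). □

**Theorem 2.** *Let $I\subset(0,\pi)$ be a compact interval of positive length, and let $\varepsilon>0$. There are $c,\sigma_0,N_0>0$ with the following property. If $N\ge N_0$, $0<\sigma\le\sigma_0$ and $\min(p,qT_1)\ge\varepsilon$, then for every $T_2$,*

$$\sup_{\varphi\in I}\ \frac1N\,\mathbb E\sum_n\bigl(F(x)_n-s_n\bigr)^2\ge c\sigma^4 .$$

*For $T_1=\infty$, the bound holds at each fixed $\varphi\ne\pi/2$ without the supremum, with constants depending on $\varphi$.*

**Proof.** Combine Proposition 7 with Corollary 2. For the last statement, use item 2 of Proposition 5. □

The last statement covers the period-6 sinusoid of [1] along $L\equiv2\pmod 6$, where $\varphi=2\pi/3$.

**Theorem 3.** *Let $I$ be as above and $T_2=\infty$. Put*

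$$\rho^*=\inf_{\alpha,T_1}\ \sup_{\varphi\in I}\rho ,$$

*and let $N\to\infty$ with $\sigma=\sigma_N\to0$. Then all limit points of $\rho^*$ lie in $[4,88/15]$, and*

1. *$\rho^*\to4$ if and only if $N\sigma^2\to0$;*
2. *$\rho^*\to88/15$ if and only if $N\sigma^2\to\infty$.*

**Proof.** The range of the limit points follows from (15), Proposition 6 and Theorem 1.

Every sequence of parameters has a subsequence of one of two kinds.

- If $\min(p,qT_1)\to0$, then Proposition 6 and (15) give $\rho\ge88/15-o(1)$.
- If $\min(p,qT_1)\ge\varepsilon>0$, then Corollary 2 and (15) give $\sup_I\rho\ge4-o(1)+c(\varepsilon,I)N\sigma^2$.

Apply this to nearly optimal parameters. It shows that $N\sigma^2\to\infty$ implies $\rho^*\to88/15$. It also shows that $\rho^*$ cannot tend to 4 along a subsequence on which $N\sigma^2$ is bounded away from zero.

If $N\sigma^2\to0$, take $T_1=\infty$ and a fixed $q$. Then $\sup_I\rho\to v(q)$ by (15), and $v(q)\to4$ as $q\to0$.

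Finally, suppose that $N\sigma^2\le m$ along a subsequence. Take $T_1=\infty$ and a fixed $p\in(0,1/2]$. Then $\|A\|\le2/3$, so $|a_k|+|a_k'|\le Cp(2/3)^{2k}$. Since $w\ge p$, we obtain $\|f_k\|_q\le Cp^{3/2}(2/3)^{2k}$.

By (9) and Corollary 1, $\|b_\infty\|_0\le Cp^{3/2}+o(1)$. Along the subsequence, therefore,

$$\limsup\rho^*\le v(1-p)+Cmp^3 .$$

Since $v'(1)>0$, the right side is less than $88/15$ for small $p$. □

A diagonal argument gives $\lim_{\sigma\to0}\liminf_{N\to\infty}\rho^*=88/15$. The linearized theory predicts 4.

### 5.3. Reversing the Order of the Phases

**Theorem 4.** *Let $F=\Phi_q^\infty\circ\Phi_1$ with $q=q_N\to0$, and fix $\sigma_1>0$. Uniformly for $0<\sigma\le\sigma_1$,*

$$\rho\to\frac{1898}{135}-\frac{8\pi^2}9=5.286\ldots$$

**Proof.** Let $y$ and $\eta$ be as in Theorem 1, and put $r=\Phi_1(s+y)-s-P_1y$. By (6), the entries of $P_1$ are $O(1/N)$. So $\|P_1\|_F\le C$, and the entries of $P_1y$ have variance $O(\sigma^2/N)$.

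Since $N^{-1}\sum_n1/h_n=O(\log N)$, the bounds (3) and (13) give

$$\|r\|_0\le C\sqrt N\eta^2,\qquad \|\Pi_qr\|_0\le\frac CN\sum_n|r_n|\le C\sqrt{\log N}\,\eta^2 .$$

Outside an event of probability at most $CNe^{-c\sqrt N/\sigma^2}$, Proposition 3 applies to $\Phi_1(s+y)$. It yields

$$\|F(s+y)-s-\Pi_qP_1y\|_0\le C\bigl(\sqrt{\log N}\,\eta^2+\|P_1y\|_0^2+N\eta^4\bigr).$$

By (12), the right side has root mean square $O(\sigma^2N^{-1}\log^2N)$. The bound (14) holds here too, so the exceptional event is negligible. Hence $\rho=\|\Pi_0P_1\|_F^2+o(1)$.

Self-adjointness gives $P_1^Ty=hP_1(y/h)$. By (7),

$$P_1^T[g]=[\varrho\,\mathcal P(g/\varrho)]+o(1)$$

in $\|\cdot\|_0$, for continuous $g$ vanishing near 0 and 2. Boundedness of $P_1^T$ and dominated convergence extend this to all continuous $g$. For $t\le1$,

$$\varrho\,\mathcal P(g/\varrho)(t)=2\int_0^t\!\int_\zeta^{\zeta+1}\frac{g(u)}{\varrho(u)}\,du\,d\zeta-t\int_0^2g(u)\,du .$$

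For $g=1$ and $g=1-t$, respectively, this equals

$$\ell_0=2t-2t\log t+2(1-t)\log(1-t),\qquad \ell_1=-2\bigl(t\log t+(1-t)\log(1-t)+t(1-t)\bigr).$$

The vectors $s,\,s',\,\sqrt3(1-t)s,\,\sqrt3(1-t)s'$ are asymptotically orthonormal in $\|\cdot\|_0$. By symmetry about $t=1$,

$$\|\Pi_0P_1\|_F^2\to2\int_0^1\ell_0^2+6\int_0^1\ell_1^2=2\Bigl(\frac{2\pi^2}9-\frac{28}{27}\Bigr)+2\Bigl(\frac{121}{15}-\frac{2\pi^2}3\Bigr).$$

Here we used $\int_0^1t(1-t)\log t\,\log(1-t)\,dt=37/108-\pi^2/36$. □

## 6. Discussions

The size of the effect can be read from (10). As $q\to0$,

$$q\Sigma_\infty\to\tfrac12\bigl(\operatorname{diag}(2t,2-2t)+(E^TE)^{-1}\bigr)^{-1},$$

and the leading term of (10) tends to

$$\frac18\,\frac{d}{d\varphi}\int_0^1\log\Bigl(4t(1-t)+\frac3{\sin^2\varphi}\Bigr)dt .$$

At $\varphi=2\pi/3$ this is about $0.124$. The leading terms of (15) are then $4+0.046\,N\sigma^2$, which exceeds $88/15$ once $N\sigma^2$ is above roughly 40. This is an asymptotic estimate, not a finite-sample bound. After rescaling to unit signal power, the main experiment of [1] has $N\sigma^2=0.8$, which is consistent with the gain observed there.

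The lower bound concerns one sinusoid, the window $N/2$, the weights $R(\alpha)$ and an unweighted second phase. The constant $\sigma_0$ is not explicit. The experiments of [1] use numerically optimized diagonal weights, reported there to resemble $R(\alpha)$ for small $\alpha$. We make no claim about all such weights. Theorem 1 shows that the lower bound cannot extend to arbitrary diagonal $R$.

## 7. Conclusions

For a sinusoid with endpoint weights and small noise, the quantity $N\sigma^2$ determines how much of the linearized gain of mixed Cadzow iterations survives. The weighted steps introduce a bias of order $\sigma^2$ that does not decrease with the series length, and later unweighted steps cannot remove it. When $N\sigma^2\to\infty$, no choice of $\alpha$ and $T_1$ asymptotically improves the worst-case risk of the converged unweighted method. In that regime, the accurate-steps-first order recommended in [1] is strictly worse than the reverse order.
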